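# The Limits of LoRA's Privacy by Design: Optimal Sketches and a Curvature Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

LoRA with a frozen random matrix $A$ sketches the gradients of an $n\times m$ adapter, and this has been proposed as a source of differential privacy without added noise. Merged weights are known not to be private. We determine what is possible when $A$ stays secret and only the trained factor $B$ is released. For a fixed gradient, we find the optimal privacy over *all* distributions of $A$, simultaneously for pure, approximate and Rényi DP. At rank $r$ and small sensitivity, no initialization improves the Rényi guarantee of the Gaussian by more than a factor $1+O(r/n)$, although a heavy-tailed one achieves pure DP. For $T$ steps of size $\eta$ on $\beta$-smooth losses, we locate a threshold at $\eta\beta T\asymp\sqrt r/(m\sqrt n)$. Below it, $B$ is private when the gradient is well conditioned and the batch is large. Above it, a convex loss exposes a single record at *every* batch size.

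## 1 Introduction

LoRA (Hu et al., 2022) fine-tunes a weight matrix by adding a product $BA$, with $B\in\mathbb R^{n\times r}$ and $A\in\mathbb R^{r\times m}$. When $A$ is random and frozen, $B$ accumulates random projections of gradients (Hao et al., 2024). Malekmohammadi and Farnadi (2024) argued from this that LoRA is differentially private by design. Their argument has three steps:

1. A Gaussian sketch of a fixed matrix with large singular values is private.
2. The trained factor $B$ is such a sketch of the cumulative gradient.
3. The update $BA$ is a post-processing of $B$.

The resulting bound is linear in $r$ and vanishes as the batch size grows.

The third step reuses the secret randomness, and Hu et al. (2026) showed that merged weights are not private. Their result does not address the first two steps. These matter whenever $A$ can be withheld, for example in federated training where clients send only $B$ (Sun et al., 2024). We therefore ask:

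> *How much privacy can LoRA provide if $A$ stays secret and we may choose its distribution?*

Our contributions are the following.

- We identify the information that every rank-$r$ sketch must reveal, and construct initializations that in the limit reveal nothing else (Theorem 4.1).
- We compute the optimal pure and Rényi privacy parameters, including their leading constants (Theorem 4.2).
- We show that the second step fails, because the gradients depend on $A$. It fails for convex losses, for every well-conditioned initialization and for every batch size (Theorem 5.1).
- We prove a privacy guarantee showing that the curvature in this counterexample has the smallest possible order (Theorem 5.2).

## 2 Related Work

Blocki et al. (2012) and Sheffet (2019) proved that Gaussian sketches are private under an eigenvalue condition. Lev et al. (2025) gave a tight Rényi analysis when one record of the sketched matrix is zeroed out, and Lev et al. (2026) extended it to fast sketches. These works analyze particular distributions. We optimize over all distributions, under the Frobenius adjacency of Malekmohammadi and Farnadi. Our lower bound uses the rotation invariance of that adjacency and does not apply to zero-out adjacency.

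Hu et al. (2026) observed that the symmetry of $A^\top A$ separates the supports of merged outputs. An observer of $B$ alone cannot check this symmetry, so our counterexample makes the loss check it. Annamalai (2024) used nonconvex losses to store information in the last iterate of DP-SGD, and Hardt and Woodruff (2013) showed that adaptive inputs destroy the accuracy of linear sketches. Watkins and Arora (2026) analyze gradient descent with a single random perturbation through a change of variables, assuming a Lipschitz Hessian. Our upper bound also changes variables, using the Gaussian determinant identity treated by Üstünel and Zakai (2000).

Section 4 draws on classical ideas. Reducing an experiment by the triangular group is the Hunt–Stein method, and our weights $n+r+1-2i$ appear in James and Stein (1961). The flag density is a Poisson kernel (Furstenberg, 1963) that extends the angular Gaussian (Tyler, 1987). For geodesic convexity of such likelihoods see Wiesel (2012), and for third-derivative control see Bach (2010). Our initialization resembles the Riemannian Laplace mechanism (Reimherr et al., 2021), but is drawn before the data are seen.

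## 3 Preliminaries

**Basic Notation.** We consider one adapter, with $1\le r\le n\le m$ and $n\ge3$. Singular values are $s_1\ge s_2\ge\cdots$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm otherwise. We write $X_k$ for a $k\times r$ standard Gaussian matrix. The letter $K$ and the notation $O(\cdot)$ refer to absolute constants, which may change between occurrences.

An *initialization* $\nu$ is a data-independent distribution on $r\times m$ matrices of rank $r$. Placing the pretrained weights at the origin, LoRA draws $A\sim\nu$ and runs

$$B_0=0,\qquad B_{t+1}=B_t-\eta\,\nabla\mathcal L(B_tA)\,A^\top .\tag{1}$$

Here $\mathcal L(W)=\frac1b\sum_{i=1}^b f(W;x_i)$, so the batch is the whole dataset. Only $B_T$ is released, and no noise is added.

**Differential Privacy.** Neighboring datasets differ by the replacement of one record. For output distributions $P,P'$ with privacy loss $\ell=\log(dP/dP')$, let

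$$\delta_\epsilon=\mathbb E_P(1-e^{\epsilon-\ell})_+,\qquad D_\alpha=\frac{\log\mathbb E_Pe^{(\alpha-1)\ell}}{\alpha-1},\qquad D_\infty=\operatorname{ess\,sup}\ell ,$$

where $\epsilon\ge0$ and $\alpha>1$. Uniform bounds on these quantities define $(\epsilon,\delta)$-DP, Rényi DP and pure DP. Total variation distance is $\mathrm{TV}=\delta_0$. Two distributions are *$(\epsilon,\delta)$-close* if $\delta_\epsilon\le\delta$ in both directions.

We call each of these quantities a *privacy measure* $\mathfrak D$. No privacy measure increases under post-processing. If both distributions are mixed with the same weights, the privacy measure is at most its supremum over the pairs being mixed.

## 4 Every sketch reveals a flag of subspaces

We begin with the mechanism $Q\mapsto QA^\top$. Following Malekmohammadi and Farnadi, call a pair $Q,Q'\in\mathbb R^{n\times m}$ *admissible* if

$$s_n(Q)^2,\ s_n(Q')^2\ge\bar\lambda,\qquad \|Q-Q'\|_F\le B_S,\qquad \|Q\|_F,\ \|Q'\|_F\le B_F .$$

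The first condition forces $B_F\ge\sqrt{n\bar\lambda}$, and we assume $B_F\ge\sqrt{n\bar\lambda}+B_S$. Put

$$\kappa=B_S/\sqrt{\bar\lambda},\qquad \mathfrak D(\nu)=\sup_{(Q,Q')\text{ admissible}}\mathfrak D\big(QA^\top\,\|\,Q'A^\top\big).$$

The *flag* of a matrix with linearly independent columns $y_1,\dots,y_r$ is the sequence of subspaces $\operatorname{span}(y_1,\dots,y_k)$, $k\le r$. Let $F_Q$ be the distribution of the flag of $QX_m$.

For $\gamma>0$, define an initialization $\nu_\gamma$ as follows. Draw $t_1>\dots>t_r$ with density proportional to

$$e^{-\gamma\sum_i|t_i|}\prod_{i<j}\big(1-e^{-2(t_i-t_j)}\big).$$

Independently draw $X_m$ and a Haar orthogonal $r\times r$ matrix $O$. Set $A^\top=X_m\operatorname{diag}(e^{t_i})\,O$.

**Theorem 4.1.** *For every privacy measure $\mathfrak D$,*

$$\inf_\nu\mathfrak D(\nu)=\lim_{\gamma\to0}\mathfrak D(\nu_\gamma)=\sup_{(Q,Q')\text{ admissible}}\mathfrak D(F_Q\|F_{Q'}).$$

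**Sketch of the proof.** After a random rotation of the admissible pair, the flag of the output has distribution $F_Q$ whatever $A$ is. Conversely, $\nu_\gamma$ gives the columns widely separated random scales and then mixes them. The left singular vectors of the output recover the flag, and everything else becomes uninformative.

The optimum is governed by the quantities

$$\Lambda=nr(n-r)+\frac{r^3-r}{3},\qquad r_*=\frac{\Lambda}{(n-1)(n+2)} .$$

**Theorem 4.2.**

*(a) For every $\kappa>0$,*

$$\sqrt\Lambda\,\log(1+\kappa)\le\inf_\nu D_\infty(\nu)\le\sqrt\Lambda\,\kappa .$$

*Moreover, $D_\infty(\nu_\gamma)\le(\sqrt\Lambda+\gamma r)\kappa$.*

*(b) If $\alpha\kappa\le1/20$, then*

$$\inf_\nu D_\alpha(\nu)=\alpha\,r_*\kappa^2\,\big(1+O(\alpha\kappa)\big).$$

*The Gaussian initialization has $D_\alpha=\alpha r\kappa^2(1+O(\alpha\kappa))$.*

In the worst case, the noise-free sketching bound of Malekmohammadi and Farnadi is at least $\alpha rn^2\kappa^2$. Part (b) removes the factor $n^2$ and shows that little else can be gained, since $r/4\le r_*\le r$ and $r_*=r(1-O(r/n))$. For their GPT-2 setting, $n=768$ and $r=16$ give $r_*\approx15.65$. The initialization does matter for pure DP, which Gaussian sketches fail for every finite $\epsilon$.

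These statements apply directly to LoRA with linear losses $f(W;x)=\langle x,W\rangle$, $\|x\|_F\le C$. There $B_T=-\eta QA^\top$, with $Q$ the cumulative gradient. Take $b\ge6$, $\bar\lambda=T^2C^2/(4n)$, $B_S=2TC/b$ and $B_F=TC/2+B_S$. Every admissible pair is then realized by $b-1$ records equal to $b(Q+Q')/(2T(b-1))$ and one record equal to $\pm b(Q-Q')/(2T)$. Hence the best Rényi parameter of any initialization is asymptotic to $16\alpha r_*n/b^2$ as $b$ grows.

## 5 Curvature removes privacy at every batch size

For nonlinear losses, the gradients in (1) depend on $A$. The relevant measure of this dependence is

$$\theta=\eta\beta T\,m/r .$$

Call $A$ *balanced* if its singular values lie in $[\frac12\sqrt{m/r},\,2\sqrt{m/r}]$. If $m\ge16r$, a matrix with independent $\mathcal N(0,1/r)$ entries is balanced except with probability $2e^{-m/32}$. Any other overall scale of $A$ can be absorbed into $\eta$.

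**Theorem 5.1.** *Let $n\ge16r$, $T\ge2$, $b\ge1$ and $\eta,\beta,C>0$. Suppose $A\sim\nu$ is balanced with probability at least $1-p$. There are a loss $f$ and neighboring datasets $\mathcal D,\mathcal D'$ of size $b$ such that:*

*(a) The loss is infinitely differentiable, convex, $\beta$-smooth and $C$-Lipschitz.*

*(b) On both datasets, the initial gradient has condition number at most $\sqrt2$. For every $A$, the cumulative gradient $\mathcal G$ satisfies $\lambda_{\min}(\mathcal G\mathcal G^\top)\ge T^2C^2/(64n)$.*

*(c) The released factors satisfy*

$$\mathrm{TV}\big(B_T(\mathcal D),B_T(\mathcal D')\big)\ \ge\ \Pr\Big[|\mathcal N(0,1)|\le\frac{\min(\theta,1)\sqrt{nr}}{K}\Big]-\frac K{\sqrt{nr}}-2p .$$

The eigenvalue bound in (b) is within a factor $64$ of the largest that a $C$-Lipschitz loss allows. Under (a) and (b), the bound of Malekmohammadi and Farnadi for $B_T$ tends to zero as $b\to\infty$. The right side of (c) does not depend on $b$. It tends to one if $p\to0$, $nr\to\infty$ and $\theta\sqrt{nr}\to\infty$, which rules out every fixed $\epsilon<\infty$ and $\delta<1$.

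**Sketch of the proof.** The loss is evaluated at the merged weights $B_tA$, whose supports under the two datasets are disjoint. We add a faint, rapidly oscillating ripple near one support. It biases each of the $r(n-r)$ coordinates of the column space of $B$ toward the troughs of a cosine. Each bias has order $\theta$, so together they are detectable once $\theta\sqrt{nr}$ is large.

The next result shows that this scale is correct.

**Theorem 5.2.** *Let $A$ have independent $\mathcal N(0,1/r)$ entries, and let the loss be twice continuously differentiable and $\beta$-smooth. Suppose the initial gradients $G,G'$ on two datasets have condition number at most $\chi$, and $\|G-G'\|_F\le\kappa\min(s_n(G),s_n(G'))$. If $\delta\le1/3$ and*

$$\epsilon:=K\big(\kappa\sqrt r+\chi\theta\sqrt{nr}\big)\log(1/\delta)\le1,$$

*then the two distributions of $B_T$ are $(\epsilon,K(\delta+e^{-n/2}))$-close.*

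For well-conditioned gradients and large batches, the transition therefore occurs at $\theta\sqrt{nr}\asymp1$, that is, at $\eta\beta T\asymp\sqrt r/(m\sqrt n)$. At a fixed learning rate, the second term of $\epsilon$ is proportional to $1/\sqrt r$. Lowering the rank reduces leakage from sketching but increases leakage from curvature.

## 6 Conclusion

Privacy by design has two limits even when $A$ is secret. Every initialization reveals a flag, which forces a Rényi loss linear in the rank. Beyond a short training horizon, smoothness, convexity and an eigenvalue bound give no guarantee at any batch size. Our counterexample has large third derivatives and reads $B$ at high precision. It leaves open what can be proved with a Lipschitz Hessian, rounding or added noise.

# Appendix

## A Useful results

**Lemma A.1** (Davidson and Szarek, 2001). *For $k\ge r$ and $t\ge 0$, each of the events $s_1(X_k)>\sqrt k+\sqrt r+t$ and $s_r(X_k)<\sqrt k-\sqrt r-t$ has probability at most $e^{-t^2/2}$.*

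**Lemma A.2** (see Edelman and Rao, 2005). *Up to constant factors, Lebesgue measure on $\mathbb R^{n\times r}$ equals $\prod_iR_{ii}^{n-i}\,dR\,dU$ in QR coordinates $UR$. In singular value coordinates $U\operatorname{diag}(s)O$, it equals $\prod_is_i^{n-r}\prod_{i<j}(s_i^2-s_j^2)\,ds\,dU\,dO$. Here $dU$ and $dO$ are the uniform measures.*

**Lemma A.3** (Meckes, 2019, Chapters 2 and 5). *Haar measure on $SO(n)$, with the Frobenius metric, satisfies $\operatorname{Ent}(g^2)\le\frac8{n-2}\mathbb E\|\nabla g\|^2$ for smooth $g$. For $i\ne j$ and $k\neq l$,*

$$\mathbb E\,U_{ki}^2U_{kj}^2=\frac1{n(n+2)},\qquad \mathbb E\,U_{ki}U_{kj}U_{li}U_{lj}=\frac{-1}{(n-1)n(n+2)} .$$

**Lemma A.4** (Berry–Esseen). *For $d$ i.i.d. centered variables with variance $\sigma^2$ and third absolute moment $\rho$, the distribution function of the standardized sum is within $K\rho/(\sigma^3\sqrt d)$ of the standard normal one.*

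## B Proofs

### B.1 Reduction to a diagonal pair

Given $Q,Q'$, choose an invertible $M$ with

$$MQQ^\top M^\top=I,\qquad MQ'Q'^\top M^\top=e^{-2H},$$

where $H=\operatorname{diag}(h)$ and $h_1\ge\dots\ge h_n$. Multiplication by $M$ is a bijection on matrices and on flags. It turns $QX_m$ and $Q'X_m$ into matrices distributed as $X_n$ and $e^{-H}X_n$.

**Lemma B.1.** *Every admissible pair has $\|h\|\le\kappa$, whatever the value of $B_F$. Every sorted $h$ with $\|h\|\le\log(1+\kappa)$ arises from an admissible pair.*

*Proof.* Rescale so that $\bar\lambda=1$. The matrices $MQ$ and $e^HMQ'$ have orthonormal rows, so $\|M\|\le1$ and $\|e^HM\|\le1$. Hence $\|e^{H/2}M\|^2=\|M^\top e^HM\|\le1$. Row $i$ of $e^{H/2}M(Q-Q')$ is a difference of vectors of lengths $e^{h_i/2}$ and $e^{-h_i/2}$, so its length is at least $|h_i|$. This gives $\|h\|\le\kappa$.

Conversely, take $Q=[\operatorname{diag}(e^{\max(h_i,0)}),0]$ and $Q'=[\operatorname{diag}(e^{\max(-h_i,0)}),0]$. Their squared Frobenius distances from each other and from $[I,0]$ are at most $\sum_i(e^{|h_i|}-1)^2\le(e^{\|h\|}-1)^2\le\kappa^2$. ∎

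Set $a_i=n+r+1-2i$ for $i\le r$ and $a_i=0$ for $i>r$. Let $w_k=(a_k-a_{k+1})/2>0$ for $k\le r$, and $c_i=a_i-r$ for $i\le n$. The vector $c$ is sorted, and direct summation gives

$$\sum_ic_i=0,\qquad \|c\|^2=\sum_{i<j\le n}(a_i-a_j)=\Lambda .\tag{2}$$

We represent a flag by an $n\times r$ matrix $U$ with orthonormal columns, and write $U_k$ for its first $k$ columns. Let $P_t$ be the distribution of the flag of $e^{-tH}X_n$. Thus $P_0$ is uniform, and $\mathfrak D(F_Q\|F_{Q'})=\mathfrak D(P_0\|P_1)$.

**Lemma B.2.** *We have $dP_t/dP_0=e^{-\ell_t}$, where*

$$\ell_t(U)=\sum_{k\le r}w_k\log\det\big(U_k^\top e^{2tH}U_k\big)-rt\operatorname{tr}H .$$

*Moreover, $D_\infty(P_0\|P_1)=\langle c,h\rangle$.*

*Proof.* The density of $e^{-tH}X_n$ at $UR$ is a constant times $e^{rt\operatorname{tr}H}\exp(-\|LR\|_F^2/2)$, where $L$ is the triangular QR factor of $e^{tH}U$. Integrate out $R$ using Lemma A.2. The substitution $R\mapsto LR$ has Jacobian $\prod_iL_{ii}^{r-i+1}$, so the density of $U$ is $e^{rt\operatorname{tr}H}\prod_iL_{ii}^{-a_i}$. Since $\prod_{i\le k}L_{ii}^2=\det(U_k^\top e^{2tH}U_k)$, summation by parts gives the formula.

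By Cauchy interlacing, the $k$-th log-determinant in $\ell_1$ is at most $2(h_1+\dots+h_k)$. Equality holds for all $k$ at the coordinate flag, and $\ell_1$ is continuous. ∎

### B.2 Proof of Theorem 4.1

**Lower bound.** Fix $\nu$ and an admissible pair. For every orthogonal $m\times m$ matrix $\tilde O$, the pair $(Q\tilde O,Q'\tilde O)$ is admissible. Take $\tilde O$ Haar distributed and independent of $A$.

Condition on $A$ and write its QR decomposition as $A^\top=VR$. Right multiplication by an invertible upper triangular matrix preserves flags. Also, $\tilde OV$ is uniform, as is the orthonormal QR factor of $X_m$. Hence the flag of $Q\tilde OA^\top$ has distribution $F_Q$, and likewise for $Q'$. Mixing and post-processing give $\mathfrak D(F_Q\|F_{Q'})\le\mathfrak D(\nu)$.

**Upper bound.** Let $\Delta=\operatorname{diag}(e^{t_i})$. After the reduction, the two outputs under $\nu_\gamma$ are $X_n\Delta O$ and $e^{-H}X_n\Delta O$. Put $Z=U\Delta O$, with $U$ an independent uniform $n\times r$ orthonormal matrix. Let $R$ be an independent copy of $(X_n^\top X_n)^{1/2}$.

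The matrices $X_n\Delta O$ and $ZR$ have the same distribution. Indeed, both are invariant under left and right orthogonal multiplication. Their singular values are distributed as those of $R\Delta$ and $\Delta R$ respectively, and these two matrices are transposes. By post-processing, it suffices to bound $\mathfrak D(Z\|e^{-H}Z)$.

By Lemma A.2, $Z$ has Lebesgue density proportional to $\prod_is_i^{-a_i}e^{-\gamma|\log s_i|}$. The product $s_1\cdots s_k$ is the operator norm of the exterior power $\wedge^kZ$. The privacy loss is therefore

$$\ell^\gamma(Z)=\sum_{k\le r}2w_k\log\frac{\|\wedge^k(e^HZ)\|}{\|\wedge^kZ\|}-r\operatorname{tr}H+\mathrm{err},\qquad |\mathrm{err}|\le\gamma r\|H\| .$$

The $k$-th ratio lies between $e^{-k\|H\|}$ and $e^{h_1+\dots+h_k}$. Thus $\ell^\gamma$ is bounded uniformly over $\gamma\le1$ and $\|H\|\le\kappa$, and for every $\gamma$,

$$\ell^\gamma\le\langle c,h\rangle+\gamma r\kappa .\tag{3}$$

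Together with Lemma B.2, this proves the theorem for $D_\infty$.

For $k<r$, the matrix $\wedge^k\Delta/\|\wedge^k\Delta\|$ is within $e^{t_{k+1}-t_k}$ of the projection onto $e_1\wedge\dots\wedge e_k$. So the $k$-th ratio differs from $\det(U_k^\top e^{2H}U_k)^{1/2}$ by at most $e^{k\kappa+t_{k+1}-t_k}$. For $k=r$ the two are equal.

As $\gamma\to0$, dominated convergence shows that $\gamma t$ converges in distribution to a sorted sample of independent Laplace variables. All gaps $t_k-t_{k+1}$ therefore diverge in probability. Hence $\ell^\gamma(Z)-\ell_1(U)\to0$ in probability, uniformly over $\|H\|\le\kappa$. Since the losses are uniformly bounded, the expectations defining $\delta_\epsilon$ and $D_\alpha$ converge uniformly as well. ∎

### B.3 Proof of Theorem 4.2

Part (a) follows from Theorem 4.1, Lemmas B.1 and B.2, and equations (2) and (3). For the lower bound, take $h$ proportional to $c$. We turn to part (b).

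**Derivatives of the privacy loss.** Let $\varphi(t)=\log\det(U_k^\top e^{2tH}U_k)$, and let $\Pi$ be the orthogonal projection onto the column space of $e^{tH}U_k$. Then

$$\varphi'=2\operatorname{tr}(\Pi H),\qquad \Pi'=\Pi H(I-\Pi)+(I-\Pi)H\Pi .$$

Writing $H$ in blocks relative to $\Pi$ and $I-\Pi$, we obtain

$$\varphi''=4\|H_{12}\|_F^2,\qquad \varphi'''=8\operatorname{tr}(H_{12}H_{22}H_{21})-8\operatorname{tr}(H_{21}H_{11}H_{12}).$$

So $|\varphi'''|\le4\kappa\varphi''$. Summing over $k$ and integrating gives, for all $s$ and $t$,

$$0\le\ell_t''\le e^{4\kappa|t-s|}\ell_s'' .\tag{4}$$

Complete $U$ to $\bar U\in SO(n)$, changing a sign if necessary, and put $\tilde H=\bar U^\top H\bar U$. Then

$$J:=\ell_0''=2\sum_{i<j}(a_i-a_j)\tilde H_{ij}^2 .$$

Let $h^\circ$ be $h$ minus its mean. Lemma A.3 gives $\mathbb E\tilde H_{ij}^2=\|h^\circ\|^2/((n-1)(n+2))$ for $i\neq j$. By (2), $\mathbb E_{P_0}J=2r_*\|h^\circ\|^2$.

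The value of $\ell_s''$ at a flag equals the value of $J$ at the image of that flag under $e^{sH}$. Hence $\ell_s''$ under $P_s$ is distributed as $J$ under $P_0$.

**Change of measure.** By Lemma B.2,

$$e^{(\alpha-1)D_\alpha(P_0\|P_1)}=\mathbb E_{P_{1-\alpha}}\exp\big((\alpha-1)\ell_1+\ell_{1-\alpha}\big).$$

Since $\ell_0=0$, Taylor's formula expresses the exponent as

$$(\alpha-1)\int_0^1(1-t)\ell_t''\,dt+\int_{1-\alpha}^0(t+\alpha-1)\ell_t''\,dt .$$

The weights are nonnegative and have total mass $\alpha(\alpha-1)/2$. Applying (4) with $s=1-\alpha$ yields

$$\mathbb Ee^{u_-J}\le e^{(\alpha-1)D_\alpha}\le\mathbb Ee^{u_+J},\qquad u_\pm=\tfrac12\alpha(\alpha-1)e^{\pm4\alpha\kappa}.\tag{5}$$

**Lower bound.** Jensen's inequality gives $D_\alpha\ge e^{-4\alpha\kappa}\alpha r_*\|h^\circ\|^2$. By Lemma B.1, we may choose $h=h^\circ$ of norm $\log(1+\kappa)$.

**Upper bound.** We use Herbst's argument as in Aida et al. (1994). The function $\sqrt J$ is a seminorm of $\tilde H$ bounded by $\sqrt{2n}\|\tilde H\|_F$. It is therefore $\sqrt{8n}\,\kappa$-Lipschitz in $\bar U$.

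Let $\Xi(u)=\log\mathbb Ee^{uJ}$. Lemma A.3, applied to $e^{uJ/2}$, gives $u\Xi'-\Xi\le192\kappa^2u^2\Xi'$. Equivalently, $(1-192\kappa^2u)\,\Xi(u)/u$ is nonincreasing, so it is at most its limit $\mathbb EJ$ at zero. Now (5) gives

$$D_\alpha\le\frac{e^{4\alpha\kappa}\,\alpha r_*\kappa^2}{1-96e^{4\alpha\kappa}\alpha^2\kappa^2}.$$

The denominator exceeds $2/3$ when $\alpha\kappa\le1/20$. Theorem 4.1 transfers both bounds to $\inf_\nu D_\alpha(\nu)$.

**The Gaussian.** The output has $r$ independent Gaussian columns. With $x_i=e^{-2h_i}-1$,

$$D_\alpha=\frac r{2(\alpha-1)}\sum_i\log\frac{(1+x_i)^\alpha}{1+\alpha x_i}=\frac{\alpha r}2\sum_i\int_0^{x_i}\frac{y\,dy}{(1+y)(1+\alpha y)} .$$

This is $\alpha r\|h\|^2(1+O(\alpha\kappa))$, and Lemma B.1 completes the proof. ∎

### B.4 Proof of Theorem 5.1

**Step 1: symmetrization.** For orthogonal $\tilde O$, running (1) with $A\tilde O$ and loss $f(W)$ produces the same $B_t$ as running it with $A$ and loss $f(W\tilde O)$. Rotating the loss preserves (a) and (b). Total variation is convex, so an example for Haar-random $\tilde O$ gives an example for some fixed $\tilde O$. We may thus assume that $\nu$ is invariant under right rotations. Then $V=A^\top(AA^\top)^{-1/2}$ is uniform. Write $S=A^\top A$.

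**Step 2: a base loss.** Let $\theta_0=\min(\theta/2,c_0)$, where $c_0\le1/33$ is an absolute constant chosen in Step 6. No constant before that choice depends on $c_0$. Put

$$\mu=\frac{\theta_0r}{\eta Tm}\le\frac\beta2,\qquad g=\frac C{2\sqrt n},\qquad G=g[I_n,0].$$

Let $R$ rotate the first two coordinates of $\mathbb R^n$ by a right angle. The dataset $\mathcal D$ consists of $b$ copies of $G$, and $\mathcal D'$ replaces one copy by $RG$. The mean of $\mathcal D'$ is $G'=(I+(R-I)/b)G$, whose singular values lie in $[g/\sqrt2,g]$.

Consider the convex function

$$W\mapsto\max_{\|Y\|\le g/4}\Big(\langle Y,W\rangle-\frac{\|Y\|_F^2}{2\mu}\Big).$$

Its gradient is the projection of $\mu W$ onto the ball $\|Y\|\le g/4$. Convolving it with a narrow even bump gives a smooth function $q$ with $0\preceq\nabla^2q\preceq\mu I$ and $\|\nabla q\|\le g/4$. On the region $\mathcal R=\{W:\mu\|W\|<g/8\}$, we have $\nabla q(W)=\mu W$.

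Let $A$ be balanced, so that $\eta\mu T\|S\|\le4\theta_0$. With the loss $\langle x,W\rangle+q(W)$, the merged iterates on $\mathcal D$ are

$$\bar W_t=t\,\bar W_1M_t,\qquad \bar W_1=-\eta GS,\qquad M_t=\frac1t\sum_{s=0}^{t-1}(I-\eta\mu S)^s .$$

On $\mathcal D'$ they are $\bar W_t'=(I+(R-I)/b)\bar W_t$. These formulas hold by induction, because both sequences have $\mu\|W\|\le4\theta_0g$ and so stay in $\mathcal R$. Note that $\|M_t-I\|\le4\theta_0$.

**Step 3: separating the trajectories.** Almost surely, $\operatorname{col}(GV)$ has dimension $r$, and it is uniform on the Grassmannian of $r$-planes in $\mathbb R^n$. For $1\le t\le T$, the matrix $Y_t=\bar W_tG^\top$ is symmetric. Both $Y_t$ and $\bar W_t$ have column space $\operatorname{col}(GV)$.

If $\bar W_t'G^\top$ were symmetric, then $RY_t=Y_tR^\top$, and $R$ would preserve $\operatorname{col}(GV)$. Since $R$ is not scalar, its invariant $r$-planes form a proper algebraic subset of the Grassmannian, which has measure zero.

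The Grassmannian has dimension $d=r(n-r)\ge nr/2$. Its tangent vectors at a plane are linear maps from the plane to its orthogonal complement, which we measure in Frobenius norm. Cover it by finitely many small geodesic balls on which normal coordinates have differentials with singular values in $[\frac12,2]$. Remove the boundary spheres, and at each remaining point use the first ball containing it. This gives an open set $\Omega$ of full measure and a smooth map $z:\Omega\to\mathbb R^d$ with the same bounds on its differential. Set $z=0$ on all other subspaces.

The matrix $V$ is distributed as $X_m(X_m^\top X_m)^{-1/2}$. By Lemma A.1, applied to $X_m$ and to its first $n$ rows, $GV$ has condition number at most $9$ except with probability $4e^{-n/32}$. By inner regularity, there is a compact set $\mathcal K$ of matrices $A$, of probability at least $1-p-5e^{-n/32}$, on which:

- $A$ is balanced and $GV$ has condition number at most $9$;
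- $\operatorname{col}(GV)$ lies in $\Omega$ and is not preserved by $R$.

The two sets

$$\mathcal W=\{\bar W_t:A\in\mathcal K,\ 1\le t\le T\},\qquad \mathcal W'=\{\bar W'_t:A\in\mathcal K,\ 0\le t\le T\}$$

are compact. They are disjoint, because $0\notin\mathcal W$ and $WG^\top$ is symmetric on $\mathcal W$ but not on $\mathcal W'\setminus\{0\}$.

**Step 4: the ripple.** Let $\pi(W)$ be the span of the top $r$ left singular vectors of $W$. Put $\zeta=z\circ\pi$ and $N(W)=\|W\|_F^2/r$. The map $\zeta$ is smooth near $\mathcal W$.

At a rank-$r$ matrix $W$, with column projection $\Pi$ and pseudoinverse $W^+$,

$$D\pi(W)[E]=(I-\Pi)EW^+ .\tag{6}$$

This map is onto, and its $d$ singular values lie in $[1/s_1(W),1/s_r(W)]$. On $\mathcal W$ we have $s_1/s_r\le9\cdot16/(1-4\theta_0)\le165$. So the $d$ singular values of $\sqrt N\,D\zeta$ lie in $[1/K_1,K_1]$ there, with $K_1=330$.

Choose a smooth cutoff $0\le\psi\le1$ that equals one near $\mathcal W$. Its support is compact, lies in $\mathcal R\setminus\mathcal W'$, and is small enough that $\zeta$ is smooth and $\sqrt N\|D\zeta\|\le2K_1$ on it. For a frequency $\omega$ and phases $\xi\in[0,2\pi)^d$, set $\mu'=\mu/(8K_1^2)$ and

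$$\phi(W)=\frac{\mu'}{\omega^2}\,\psi(W)N(W)\sum_{j=1}^d\cos\big(\omega\zeta_j(W)+\xi_j\big),$$

$$f(W;x)=\langle x,W\rangle+q(W)+\phi(W).$$

Below, $o(1)$ refers to $\omega\to\infty$ with all earlier choices fixed. It is uniform in $W$, $\xi$ and $A\in\mathcal K$. We have $\nabla\phi=o(1)$ and

$$\nabla^2\phi=-\mu'\psi N\,D\zeta^*\operatorname{diag}\big(\cos(\omega\zeta+\xi)\big)D\zeta+o(1).$$

For large $\omega$, it follows that $\|\nabla\phi\|_F\le g/8$ and $\|\nabla^2\phi\|\le\mu$. Since $\nabla^2q=\mu I$ on the support of $\phi$, we get $0\preceq\nabla^2f\preceq\beta I$. Also $\|\nabla f\|_F\le C/2+C/8+g/8\le C$. This proves (a).

The initial gradients are $G$ and $G'$. Every average of batch gradients is within $3g/8$ of $G$ or $G'$ in operator norm, so its least singular value is at least $g/4$. This proves (b).

**Step 5: the effect of the ripple.** Fix $A\in\mathcal K$. On $\mathcal D'$ the iterates are still exactly $\bar W_t'$, since $\phi$ vanishes near $\mathcal W'$.

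On $\mathcal D$, write the iterates as $W_t=\bar W_t+E_t/\omega$. Then $E_1=0$. The $E_t$ are bounded uniformly in $\omega$, because $\omega\nabla\phi$ is bounded and $\nabla q$ is Lipschitz. For large $\omega$, we thus have $\psi=1$ near each of $W_1,\dots,W_T$. Put

$$J_t=D\zeta(\bar W_t),\qquad N_t=N(\bar W_t),\qquad y_t=\omega\zeta(W_t)+\xi,\qquad y=y_1 .$$

All the $\bar W_t$ have the same column space. Taylor expansion therefore gives

$$y_t=y+J_t[E_t]+o(1),$$

$$E_{t+1}=E_t(I-\eta\mu S)+\eta\mu'N_t\,(J_t^*\sin y_t)\,S+o(1),$$

where the sine is taken entrywise. Unrolling the recursion,

$$y_t-y=\sum_{s=1}^{t-1}\Theta_{t,s}\sin y_s+o(1),\tag{7}$$

where $\Theta_{t,s}v=\eta\mu'N_s\,J_t\big[(J_s^*v)\,S\,(I-\eta\mu S)^{t-1-s}\big]$.

Define the symmetric $d\times d$ matrix $\Theta$ by $\Theta v=\eta\mu'N_1J_1[(J_1^*v)S]$. By (6), the rows of $J_1^*v$ lie in the row space of $A$, where $S$ has eigenvalues in $[m/(4r),4m/r]$. Hence the eigenvalues of $\Theta$ lie in $[\theta_0/(KT),K\theta_0/T]$.

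The matrix $M_t$ is symmetric and preserves the row space of $A$, so (6) also gives $J_t[E]=J_1[EM_t^{-1}]/t$. Moreover, $N_s=s^2N_1(1+O(\theta_0))$, and $(I-\eta\mu S)^k=I+O(\theta_0)$ for $k\le T$. Consequently, in operator norm,

$$\Theta_{t,s}=\frac st\,\Theta+O(\theta_0^2/T).$$

For large $\omega$, equation (7) first gives $\|y_t-y\|\le K\theta_0\sqrt d$ for every $t$. Substituting this back into (7) gives

$$\Big\|y_T-y-\frac{T-1}2\,\Theta\sin y\Big\|\le K\theta_0^2\sqrt d .\tag{8}$$

**Step 6: the test.** The observer computes

$$\Psi=\sum_{j=1}^d\cos\big(\omega z_j(\operatorname{col}B_T)+\xi_j\big).$$

Since $A$ has full row rank, $\operatorname{col}B_T=\operatorname{col}W_T$. Apply $\cos(x+u)\le\cos x-u\sin x+u^2/2$ together with (8) and $T\ge2$. Writing $y^{(j)}$ for the coordinates of $y$, we find that on $\mathcal D$,

$$\Psi\le\sum_j\cos y^{(j)}-\frac{\theta_0}{K_2}\|\sin y\|^2+K_2\theta_0^2d$$

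for an absolute constant $K_2$. Choose $c_0=\min(1/33,\,1/(8K_2^2))$ and let $\tau=\theta_0d/(16K_2)$.

Now draw $\xi$ uniformly and independently of $A$. Given $A\in\mathcal K$, the coordinates of $y$ are independent and uniform modulo $2\pi$. By Chebyshev's inequality, $\|\sin y\|^2\ge d/4$ except with probability $2/d$. On that event, $\Psi\le\sum_j\cos y^{(j)}-2\tau$.

On $\mathcal D'$, the output does not depend on $\xi$ when $A\in\mathcal K$. So $\Psi$ is itself a sum of cosines of $d$ independent uniform angles. By Lemma A.4,

$$\Pr_{\mathcal D}[\Psi\le-\tau]-\Pr_{\mathcal D'}[\Psi\le-\tau]\ge\Pr\Big[|\mathcal N(0,1)|\le\tau\sqrt{2/d}\Big]-\frac K{\sqrt d}-2p-10e^{-n/32}.$$

The left side is an average over $\xi$, so some fixed $\xi$ achieves the bound. Since $d\ge nr/2$, $\theta_0\ge c_0\min(\theta,1)$ and $e^{-n/32}\le K/\sqrt{nr}$, this proves (c). ∎

### B.5 Proof of Theorem 5.2

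**Lemma B.3.** *Let $X$ be a standard Gaussian vector in $\mathbb R^k$. Let $v:\mathbb R^k\to\mathbb R^k$ be Lipschitz, with $\|v\|\le\tau$ and $\|Dv\|_F\le\tau$ almost everywhere, where $\tau\le1/4$. Then $X+v(X)$ and $X$ are $(4\tau\log(3/\delta),\delta)$-close.*

*Proof.* For $|\lambda|\le1/(2\tau)$, the map $x\mapsto x+\lambda v(x)$ is a bi-Lipschitz bijection. Define

$$\ell_\lambda(x)=\lambda\langle v,x\rangle+\tfrac12\lambda^2\|v\|^2-\log\det(I+\lambda Dv).$$

A change of variables gives, for every measurable set $\mathcal S$,

$$\Pr[X\in\mathcal S]=\mathbb E\big[e^{-\ell_\lambda(X)}\,\mathbf 1_{\mathcal S}(X+\lambda v(X))\big].\tag{9}$$

In particular, $\mathbb Ee^{-\ell_\lambda}=1$.

If $\|M\|_F\le1/2$, then $|\log\det(I+M)-\operatorname{tr}M|\le\|M\|_F^2$. So $\ell_\lambda$ is within $\frac32\lambda^2\tau^2$ of $\lambda(\langle v,x\rangle-\operatorname{tr}Dv)$. At $\lambda=\pm1/(2\tau)$ this gives $|\ell_\lambda-\lambda\ell_1|\le3/4$, and hence $\mathbb Ee^{\pm\ell_1/(2\tau)}\le3$. Therefore

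$$\Pr[\ell_1>\epsilon]\le3e^{-\epsilon/(2\tau)},\qquad \mathbb E\big[e^{-\ell_1}\mathbf 1_{\ell_1<-\epsilon}\big]\le3e^{-\epsilon/(4\tau)} .$$

Using these bounds in (9) with $\lambda=1$ proves both directions. ∎

We now compare $B_T$ with the nonadaptive sketch $-\eta TGA^\top$. Write $G=\Sigma^{1/2}E$, where $\Sigma=GG^\top$ and $EE^\top=I$. Decompose

$$\sqrt r\,A^\top=E^\top X+Y,\qquad X=\sqrt r\,EA^\top .$$

Then $X$ is an $n\times r$ standard Gaussian matrix independent of $Y$. With $\Delta_t=\nabla\mathcal L(B_tA)-G$, equation (1) gives

$$B_t=-\eta t\,GA^\top-\eta\sum_{s<t}\Delta_sA^\top .\tag{10}$$

In particular,

$$B_T=-\frac{\eta T}{\sqrt r}\,\Sigma^{1/2}\big(X+u(X)\big),\qquad u=\frac{\sqrt r}T\,\Sigma^{-1/2}\sum_{t<T}\Delta_tA^\top .$$

Fix $Y$ with $\|Y\|\le3\sqrt m$, and consider $X$ with $\|X\|\le4\sqrt n$. Then $\|A\|\le\bar a:=7\sqrt{m/r}$. If the constant in the theorem is large enough, $\epsilon\le1$ implies $\theta':=\eta\beta T\bar a^2=49\theta\le1/2$.

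**Size of $u$.** Smoothness gives $\|\Delta_t\|_F\le\beta\bar a\|B_t\|_F$. Since $\|GA^\top\|_F\le4\sqrt n\|G\|$, equation (10) yields

$$\max_t\|B_t\|_F\le\bar B:=8\eta T\sqrt n\,\|G\|,\qquad \|u\|_F\le8\chi\theta'\sqrt{nr}.$$

**Derivative of $u$.** For a matrix function $F$ of $X$, write $|DF|^2=\sum_{i,j}\|\partial F/\partial X_{ij}\|_F^2$. From $\partial A^\top/\partial X_{ij}=E^\top e_ie_j^\top/\sqrt r$, we get

$$|G\,DA^\top|\le\sqrt n\|G\|,\qquad |\Delta_t\,DA^\top|\le\beta\bar a\bar B,\qquad |B_t\,DA|\le\sqrt{n/r}\,\bar B\le\bar a\bar B .$$

The chain rule gives $|D(\Delta_tA^\top)|\le\beta\bar a^2(|DB_t|+2\bar B)$. Differentiating (10), we find

$$\max_t|DB_t|\le\bar B/8+\theta'\big(\max_t|DB_t|+2\bar B\big).$$

So $\max_t|DB_t|\le3\bar B$, and $|Du|\le40\chi\theta'\sqrt{nr}$.

**Truncation.** Multiply $u$ by a $1$-Lipschitz cutoff that equals one for $\|X\|\le3\sqrt n$ and zero for $\|X\|\ge4\sqrt n$. Call the result $v$, and set $v=0$ if $\|Y\|>3\sqrt m$. Given $Y$, Lemma B.3 applies with $\tau=48\chi\theta'\sqrt{nr}$, which is at most $1/4$ because $\epsilon\le1$.

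By Lemma A.1, $v(X)=u(X)$ except with probability $2e^{-n/2}$. Thus $B_T$ is within total variation $2e^{-n/2}$ of a matrix that is $(4\tau\log(3/\delta),\delta)$-close to $-\eta TGA^\top$. The same holds on the second dataset, with $G'$ in place of $G$.

**Comparing the two sketches.** Apply the Gaussian bound of Theorem 4.2(b) with $\alpha=1/(20\kappa\sqrt r)$, which is at least $2$ because $\epsilon\le1$. By Markov's inequality, the privacy loss exceeds $D_\alpha+\log(1/\delta)/(\alpha-1)$ with probability at most $\delta$. So $GA^\top$ and $G'A^\top$ are $(K\kappa\sqrt r\log(1/\delta),\delta)$-close.

Finally, chain these comparisons. The $\epsilon$ parameters add up to at most $\epsilon\le1$, so each additive error is multiplied by at most $e$. This proves the theorem. ∎
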